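\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dH}{d_{\mathrm{H}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Mixed MDS Codes of Quadratic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed code takes its coordinates from alphabets of different sizes, and
is MDS if it meets the Singleton-like bound for such spaces. When no
alphabet has more than $Q$ letters, Reed--Solomon codes yield mixed MDS
codes with $O(Q\log Q)$ information coordinates. We ask how many are
possible. For fixed $\epsilon>0$ and distances $3\le d\le(1-\epsilon)Q$,
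we show that the maximum lies between $(\frac12-o(1))Q^2$ and $(Q-1)^2$,
whereas it is $O(Q)$ for $d\ge(1+\epsilon)Q$. If $Q$ is a power of two and
$d=Q+2$, it is exactly $\binom Q2$. For fixed $d$, we also find up to a
logarithmic factor how many bits an MDS code with prescribed check
alphabets can carry, and up to a polylogarithmic factor the size of
optimal codes in spaces with a bounded number of non-binary coordinates.
\end{abstract}

\section{Introduction}\label{sec:intro}

Codes that meet the Singleton bound are short. Over a single alphabet of
size $Q$, their length is at most linear in $Q$ apart from trivial cases,
and Reed--Solomon (RS) codes attain this order.

In a \emph{mixed} (or \emph{polyalphabetic}) code, each coordinate has its
own alphabet. Sidorenko et al.~\cite{Sid05} extended the Singleton bound
to this setting, and attained it with codes derived from mono-alphabetic
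MDS codes; see also~\cite[Ch.~7]{Etz22} and~\cite{Sch16}. Yehezkeally et
al.~\cite{Yeh22} pointed out that such constructions need alphabets that
grow with the length, and developed other bounds for alphabets that do
not. This leaves a question between the two regimes: \emph{how fast must
the alphabets grow?} Equivalently, how long can a mixed MDS code be if no
alphabet has more than $Q$ letters?

Restricting the alphabets of an RS code gives length $O(Q)$. Splitting its
information symbols into bits gives $O(Q\log Q)$ information coordinates;
substitutions of this kind appear, for the more general sum-rank metric,
in~\cite[Constr.~3, 4]{Mar24}. At distance three, the perfect mixed codes
of~\cite{HerSch71} reach quadratic length, and further linear MDS codes of
small distance were constructed in~\cite{FenXuHic06,LinOzb07}. For general
distance we know of no earlier construction that exceeds $O(Q\log Q)$. We
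show that quadratic length is attainable for all distances up to about
$Q$, and that it stops being attainable there.

The paper is organized as follows. Section~\ref{sec:contr} lists the
results and the earlier ideas they use, and Section~\ref{sec:prelim} fixes
notation. We construct long MDS codes in Section~\ref{sec:constr}, and
match them with upper bounds in Section~\ref{sec:bounds}.
Section~\ref{sec:size} treats the size of optimal codes, whether or not
they are MDS. Section~\ref{sec:conc} closes with a numerical comparison.

\section{Main contribution}\label{sec:contr}

Let $K(Q,d)$ be the largest number of information coordinates in a mixed
MDS code of distance $d\ge3$ with alphabets of size at most $Q$. We prove
the following.
\begin{enumerate}
\item[(i)]
For fixed $\epsilon>0$ and $d\le(1-\epsilon)Q$, we determine $K(Q,d)$
within a factor of $2+o(1)$; it is of order $Q^2$. For
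$d\ge(1+\epsilon)Q$ it is at most $(1+1/\epsilon)Q$
(Theorem~\ref{thm:main}). The codes giving the lower bound are explicit,
and are decodable in polynomial time up to half their distance.

\item[(ii)]
If $Q$ is a power of two, then $K(Q,d)\ge\binom Q2$ for all $d\le Q+2$,
and $K(Q,Q+2)=\binom Q2$ (Theorem~\ref{thm:main}).

\item[(iii)]
For fixed $d$ and arbitrary check alphabets, the number of information
bits an MDS code can carry is, up to a logarithmic factor, the product of
the two smallest check-alphabet sizes (Theorem~\ref{thm:unequal}).

\item[(iv)]
For fixed $d$ and a bounded number of non-binary coordinates, of any
sizes, a hybrid of the Singleton and sphere-packing bounds is tight up to
a polylogarithmic factor. Under a parity condition it is tight up to a
constant, even with $\sqrt n$ non-binary coordinates out of $n$
(Theorem~\ref{thm:size}).
\end{enumerate}

The upper bounds use standard counting arguments. The constructions build
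on the following work. Products of linear factors were used as checksums
in~\cite{GraSlo80,MinTraZip03}, and products of primes in~\cite{Bri15}.
In Constructions~\ref{con:norm} and~\ref{con:gauss} we let each bit choose
between two \emph{conjugate} factors. This fixes the norm of the product,
and so reduces each check alphabet to about the square root of its size.
Construction~\ref{con:goppa} uses the syndromes of generalized Goppa
codes~\cite{BezShe97}. The root count behind it is the one used
in~\cite[Cor.~2]{Liu21} to bound the distance of binary codes. We read
these syndromes as the check symbols of a mixed code, add a check at
infinity, and prove that the result is as long as possible. Codes made of
rational functions, as in Appendix~\ref{app:rational}, were studied by
Elkies~\cite{Elk01}.

\section{Preliminaries}\label{sec:prelim}

Let $2\le q_1\le\dots\le q_n$ and $\cQ=\prod_{i=1}^n\Z/q_i\Z$, with the
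Hamming distance $\dH$ and weight $\wt$. A code $C\subseteq\cQ$ has
\emph{distance} $d$ if $\dH(x,y)\ge d$ for all distinct $x,y\in C$, and
$A(\cQ,d)$ is the largest size of such a code. The \emph{density} of $C$
is $|C|/|\cQ|$. Throughout, $3\le d\le n$ and $r=d-1$. Logarithms are
natural.

\begin{theorem}[{\cite[Th.~2]{Sid05}}]\label{thm:singleton}
$A(\cQ,d)\le\prod_{i=1}^{n-r}q_i$.
\end{theorem}

\begin{definition}
A code of distance $d$ that meets Theorem~\ref{thm:singleton} is
\emph{MDS}. Its first $k=n-r$ coordinates are its \emph{information
coordinates}, and the last $r$ are its \emph{checks}. We let $K(Q,d)$ be
the largest $k$ for which an MDS code of distance $d$ exists in some space
with $q_n\le Q$.
\end{definition}

\begin{lemma}\label{lem:system}
The space $\cQ$ contains an MDS code of distance $d$ if and only if there
are maps $f_j\colon\prod_{i=1}^k\Z/q_i\Z\to\Z/q_{k+j}\Z$, $1\le j\le r$,
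such that for all $x\ne y$
\begin{equation}\label{eq:star}
|\{j: f_j(x)=f_j(y)\}|\le\dH(x,y)-1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A code of distance $d$ projects injectively onto its first $k$
coordinates. It is MDS exactly when this projection is onto, that is, when
the code is the graph of a map $(f_1,\dots,f_r)$. The codewords above $x$
and $y$ are at distance $\dH(x,y)+r-|\{j:f_j(x)=f_j(y)\}|$.
\end{IEEEproof}

Condition~\eqref{eq:star} survives deleting a check, enlarging a check
alphabet, and fixing an information coordinate. We use these operations
without further comment. We also need to compare different spaces.

\begin{lemma}\label{lem:shrink}
Let $\cQ'$ be obtained from $\cQ$ by shrinking alphabets or deleting
coordinates. Then
\[
A(\cQ',d)\le A(\cQ,d),\qquad
\frac{A(\cQ',d)}{|\cQ'|}\ge\frac{A(\cQ,d)}{|\cQ|}.
\]
\end{lemma}
\begin{IEEEproof}
View $\cQ'$ as a subset of $\cQ$, a deleted coordinate being one with a
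single letter. The first claim is then clear. For the second, a uniformly
random translate of $C\subseteq\cQ$ meets $\cQ'$ in $|C||\cQ'|/|\cQ|$
points on average.
\end{IEEEproof}

\section{Constructions}\label{sec:constr}

In this section the information word is $x\in\{0,1\}^k$. We give three
families of checks satisfying~\eqref{eq:star}. The first serves all large
$Q$, the second reaches distance $Q+2$ when $Q$ is a power of two, and the
third allows check alphabets of very different sizes.

\subsection{Conjugate locators}

Let $s$ be a prime power. Write $\bar\alpha=\alpha^s$ for
$\alpha\in\F_{s^2}$, and conjugate polynomials coefficient-wise. The set
$\F_{s^2}\setminus\F_s$ consists of $\binom s2$ conjugate pairs.

\begin{construction}\label{con:norm}
For $k\le\binom s2$, take $\alpha_1,\dots,\alpha_k$ from distinct
conjugate pairs, and let
\[
F_x(z)=\prod_{i:\,x_i=0}(z-\alpha_i)\prod_{i:\,x_i=1}(z-\bar\alpha_i).
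\]
The checks are $f_a(x)=F_x(a)$, for $a\in\F_s$.
\end{construction}

\begin{theorem}\label{thm:norm}
Each check of Construction~\ref{con:norm} takes values in a set $\Omega_a$
of size $s+1$, and the $s$ checks satisfy~\eqref{eq:star}.
\end{theorem}
\begin{IEEEproof}
For $a\in\F_s$, the norm
\[
F_x(a)^{s+1}=\prod_{i=1}^k(a-\alpha_i)(a-\bar\alpha_i)\in\F_s^*
\]
does not depend on $x$. Let $\Omega_a$ be the set of the $s+1$ elements of
$\F_{s^2}$ with this norm.

Let $\dH(x,y)=w\ge1$. Collecting the common factors, we write
\begin{equation}\label{eq:factor}
F_x=GU,\qquad F_y=G\bar U,
\end{equation}
where $U$ is monic of degree $w$ and coprime to $\bar U$, and $G$ has no
root in $\F_s$. Hence $f_a(x)=f_a(y)$ only if $a$ is a root of
$U-\bar U$. This polynomial is nonzero, and its degree is at most $w-1$
because the leading terms cancel.
\end{IEEEproof}

These codes can be decoded by rational interpolation, as
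in~\cite{MinTraZip03} and in the Welch--Berlekamp algorithm.

\begin{theorem}\label{thm:decode}
Keep the checks indexed by $R\subseteq\F_s$, with $|R|=r$. The resulting
code can be encoded, and decoded from $t=\lfloor r/2\rfloor$ errors, with
$O(kr+r^3)$ operations in $\F_{s^2}$.
\end{theorem}
\begin{IEEEproof}
Encoding evaluates $r$ products of $k$ factors. Given a received word
$(y,(g_a)_{a\in R})$, solve the linear system
\[
X(a)F_y(a)=g_aY(a),\qquad a\in R,
\]
for monic $X,Y\in\F_{s^2}[z]$ of degree $t$.

Suppose that $x$ was encoded, that $\dH(x,y)=w$, and that at most $t-w$
checks are wrong. Take $U$ as in~\eqref{eq:factor}, with $U=1$ if $w=0$.
Let $E$ be monic of degree $t-w$ and vanish at the wrong checks. Then
$(UE,\bar UE)$ is a solution. For any two solutions, $X_1Y_2-X_2Y_1$
vanishes on $R$ and has degree at most $2t-1<r$, so it is zero. Thus every
solution has $X/Y=U/\bar U$, and reducing this fraction yields $U$.
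Finally, $x_i\ne y_i$ if and only if $U$ vanishes at $\alpha_i$ or at
$\bar\alpha_i$.
\end{IEEEproof}

\subsection{Characteristic two}

Let $Q$ be a power of two, and let $P_1,\dots,P_k\in\F_Q[z]$ be distinct
monic irreducible polynomials. For $a\in\F_Q$ that is not a root of any of
them, consider the $\F_2$-linear map
\begin{equation}\label{eq:goppa}
f_a(x)=\sum_{i=1}^kx_i\frac{P_i'(a)}{P_i(a)}
=\frac{\sigma_x'(a)}{\sigma_x(a)},\qquad
\sigma_x=\prod_{i=1}^kP_i^{x_i}.
\end{equation}
For $x\ne0$ the polynomial $\sigma_x$ is square-free and non-constant, so
$\sigma_x'\ne0$. In characteristic two, $\sigma_x'$ contains only even
powers of $z$. Therefore
\begin{equation}\label{eq:square}
\sigma_x'=\tau_x^2,\qquad 0\ne\tau_x\in\F_Q[z],
\end{equation}
and $f_a(x)=0$ only at the roots of $\tau_x$. We first record the
classical case of linear $P_i$.

\begin{lemma}\label{lem:linear}
If $k+m\le Q$, there are $m$ maps $\{0,1\}^k\to\F_Q$ such that any two
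words at distance $w\ge1$ agree under at most $(w-1)/2$ of them.
\end{lemma}
\begin{IEEEproof}
Take $k$ linear polynomials $P_i$, and $m$ points $a$ other than their
roots. The difference $x$ of the two words has weight $w$, so
$2\deg\tau_x\le w-1$ by~\eqref{eq:square}.
\end{IEEEproof}

\begin{construction}\label{con:goppa}
Let $P_i=z^2+b_iz+c_i$ run over all $k=\binom Q2$ monic irreducible
quadratics over $\F_Q$. The checks are the maps~\eqref{eq:goppa} for all
$a\in\F_Q$, together with $f_\infty(x)=\sum_ix_ib_i$.
\end{construction}

\begin{theorem}\label{thm:goppa}
The $Q+1$ checks of Construction~\ref{con:goppa} satisfy~\eqref{eq:star}.
\end{theorem}
\begin{IEEEproof}
By linearity, it suffices to show that at most $w-1$ checks vanish on a
word $x$ of weight $w\ge1$. We have
\[
\sigma_x=z^{2w}+f_\infty(x)z^{2w-1}+\cdots,\quad
\sigma_x'=f_\infty(x)z^{2w-2}+\cdots.
\]
If $f_\infty(x)\ne0$, then $\deg\tau_x=w-1$, and at most $w-1$ of the
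other checks vanish. If $f_\infty(x)=0$, then $\deg\tau_x\le w-2$, and at
most $w-2$ of the other checks vanish.
\end{IEEEproof}

\subsection{Gaussian primes}

We now replace $\F_{s^2}[z]$ by $\Z[\sqrt{-1}]$. Let
$\ell_1<\dots<\ell_r$ be odd primes. Let $p_1,\dots,p_k<\ell_1\ell_2$ be
distinct primes that are congruent to $1$ modulo $4$ and differ from all
the $\ell_j$.

Write $p_i=\pi_i\bar\pi_i$ in $\Z[\sqrt{-1}]$. The real and imaginary
parts of $\pi_i$ are nonzero, coprime, and smaller than $\ell_2$ in
absolute value. So no $\ell_j$ with $j\ge2$ divides either part, and
$\ell_1$ divides at most one. After multiplying $\pi_i$ by $\sqrt{-1}$ if
needed, no $\ell_j$ divides $\im\pi_i$.

\begin{construction}\label{con:gauss}
The checks are $f_j(x)=\Pi_x\bmod\ell_j$, for $1\le j\le r$, where
\[
\Pi_x=\prod_{i:\,x_i=0}\pi_i\prod_{i:\,x_i=1}\bar\pi_i.
\]
\end{construction}

\begin{theorem}\label{thm:gauss}
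The check $f_j$ of Construction~\ref{con:gauss} takes at most $\ell_j+1$
values, and the $r$ checks satisfy~\eqref{eq:star}.
\end{theorem}
\begin{IEEEproof}
The real and imaginary parts of $\Pi_x$ solve
$u^2+v^2\equiv\prod_ip_i\pmod{\ell_j}$. The right-hand side is nonzero, so
this congruence has $\ell_j\pm1$ solutions.

Let $\dH(x,y)=w\ge1$, and write $\Pi_x=GU$, $\Pi_y=G\bar U$, where $U$ is
a product of $w$ of the Gaussian primes. Since $2G$ is invertible modulo
$\ell_j$, we have $f_j(x)=f_j(y)$ if and only if $\ell_j$ divides $\im U$.
For $w=1$ this never happens, by our choice of the $\pi_i$. For $w\ge2$,
unique factorization gives $U\ne\bar U$, and hence
\[
0<|\im U|<(\ell_1\ell_2)^{w/2}\le\ell_1\ell_2^{\,w-1}.
\]
A product of $w$ distinct $\ell_j$ is at least $\ell_1\ell_2^{\,w-1}$, so
it cannot divide $\im U$.
\end{IEEEproof}

\section{Bounds on Length}\label{sec:bounds}

The information words of weight one already limit the length of an MDS
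code. The first bound below is the sphere-packing bound for a punctured
code, and the second is a Johnson-type count.

\begin{lemma}\label{lem:upper}
Suppose that $\cQ$ contains an MDS code of distance $d=r+1$, and let
$N=\sum_{i=1}^k(q_i-1)$. Then
\[
k\le N\le(q_{k+1}-1)(q_{k+2}-1).
\]
If moreover $q_n\le Q\le r$, then
\[
N\le\frac{(r-1)(Q-1)}{r-Q+1}.
\]
\end{lemma}
\begin{IEEEproof}
Take the checks of Lemma~\ref{lem:system}, and let $W$ be the set of the
$N$ information words of weight one. By~\eqref{eq:star}, $f_j$ avoids the
value $f_j(0)$ on $W$, and two distinct words of $W$ agree in at most one
check. In particular $(f_1,f_2)$ is injective on $W$, which proves the
first bound.

For the second, count the triples $(x,y,j)$ with $x,y\in W$, $x\ne y$ and
$f_j(x)=f_j(y)$. There are at most $N(N-1)$. Each $f_j$ takes at most
$Q-1$ values on $W$, so the Cauchy--Schwarz inequality gives
\[
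r\left(\frac{N^2}{Q-1}-N\right)\le N(N-1).
\]
Dividing by $N$ and rearranging proves the claim.
\end{IEEEproof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $Q\ge2$.
\begin{enumerate}
\item
$K(Q,d)\le(Q-1)^2$. If $d>Q$, then also
\[
K(Q,d)\le\frac{(d-2)(Q-1)}{d-Q}.
\]
\item
Fix $0<\epsilon<1$. As $Q\to\infty$ through all integers, uniformly in
$d$,
\begin{align*}
K(Q,d)&\ge(\tfrac12-o(1))Q^2&&\text{if }d\le(1-\epsilon)Q,\\
K(Q,d)&\le(1+1/\epsilon)Q&&\text{if }d\ge(1+\epsilon)Q.
\end{align*}
\item
If $Q$ is a power of two, then $K(Q,d)\ge\binom Q2$ for all $d\le Q+2$,
and
\[
K(Q,Q+2)=\binom Q2.
\]
\item
If $Q$ is a power of two and $d<2Q$, then
$K(Q,d)\ge Q-\lfloor d/2\rfloor$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\begin{enumerate}
\item
This is Lemma~\ref{lem:upper}.
\item
Let $s$ be the largest prime below $Q$. By the prime number theorem
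$s=(1-o(1))Q$, so $d-1\le s$ for large $Q$. Theorem~\ref{thm:norm} then
gives $K(Q,d)\ge\binom s2$. The second claim follows from part~1, since
$d/(d-Q)\le1+1/\epsilon$.
\item
The lower bound is Theorem~\ref{thm:goppa}. At $d=Q+2$, the upper bound of
part~1 equals $Q(Q-1)/2$.
\item
Apply Lemma~\ref{lem:linear} with $m=\lfloor d/2\rfloor$, and use each map
twice. This gives at least $d-1$ checks satisfying~\eqref{eq:star}.
\end{enumerate}
\end{IEEEproof}

For powers of two, part~4 shows that the linear upper bound has the right
order when $(1+\epsilon)Q\le d\le(2-\epsilon)Q$.

For the same $Q$, the bound $(Q-1)^2$ is attained at $d=3$. Index the bits
by all pairs $(u_i,v_i)$ of nonzero elements of $\F_Q$, and take
$(f_1,f_2)(x)=\sum_ix_i(u_i,v_i)$; this is a perfect code of the type
in~\cite{HerSch71}. So both ends of the interval
$[\binom Q2,(Q-1)^2]$ are attained by $K(Q,d)$, at $d=Q+2$ and $d=3$
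respectively.

Lemma~\ref{lem:upper} involves only the two smallest check alphabets. For
fixed distance, the others matter very little.

\begin{theorem}\label{thm:unequal}
For every $d\ge3$ there is $c>0$ with the following property. For any
$2\le Q_1\le\dots\le Q_{r}$, the space
$(\Z/2\Z)^k\times\prod_{j=1}^r\Z/Q_j\Z$ contains an MDS code of distance
$d$ if
\[
1\le k\le c\,\frac{Q_1Q_2}{\log Q_2},
\]
and contains none if $k>(Q_1-1)(Q_2-1)$.
\end{theorem}
\begin{IEEEproof}
The last claim is Lemma~\ref{lem:upper}. By the prime number theorem, and
its version for primes congruent to $1$ modulo $4$, there is $T=T(d)$ such
that the following hold whenever $Q_1\ge T$. Each interval $[Q_j/2,Q_j-1]$
contains at least $r$ odd primes. At least $r+Q_1Q_2/(20\log Q_2)$ primes
below $Q_1Q_2/4$ are congruent to $1$ modulo $4$.

If $Q_1\ge T$, choose distinct odd primes, one from each interval. Any two
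of them have product at least $Q_1Q_2/4$. Theorem~\ref{thm:gauss}, applied
to these primes in increasing order, covers every
$k\le Q_1Q_2/(20\log Q_2)$.

Suppose that $Q_1<T$ and $Q_2\ge4r$. Let $f_1$ be the parity of $\wt(x)$.
Take the other $r-1$ checks from Lemma~\ref{lem:linear}, over the field of
characteristic two whose size lies in $(Q_2/2,Q_2]$. This is possible for
every $k\le Q_2/4$. Words at distance one agree in no check. Words at
distance $w\ge2$ agree in at most $1+\lfloor(w-1)/2\rfloor\le w-1$ checks.
Since $Q_1<T$, this covers the stated range for small $c$.

Finally, if $Q_1<T$ and $Q_2<4r$, the stated range is empty for small $c$.
\end{IEEEproof}

\section{Size of Codes}\label{sec:size}

The previous section suggests that a coordinate is large when its alphabet
has more than about $\sqrt n$ letters. We now show that this threshold
also governs $A(\cQ,d)$ in mostly binary spaces, at every fixed distance.
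Define
\[
M=\max_{\substack{j,t\ge0\\ j+2t\le d-1}}\;n^t\prod_{i=n-j+1}^nq_i.
\]
The term with $j=d-1$ corresponds to the Singleton bound. The terms with
$j=0$ correspond to the sphere-packing bound in a binary space. We need
the following extension of Construction~\ref{con:norm}, which is proved in
Appendix~\ref{app:rational}.

\begin{lemma}\label{lem:rational}
Let $s\ge4$ be a prime power, and let $d\le s$. Suppose that $\cQ$ has at
most $s^2/4$ binary coordinates, and at most $s-1$ others, each with at
most $s+1$ letters. Then $A(\cQ,d)\ge|\cQ|/(12s^{d-1})$.
\end{lemma}

\begin{theorem}\label{thm:size}
Let $d\ge3$ and $n\ge d^2$.
\begin{enumerate}
\item
$A(\cQ,d)\le d^{d/2}\,|\cQ|/M$.
\item
Suppose that at most $\sqrt n$ coordinates are non-binary, and that an
even number of the $d-1$ largest alphabets have fewer than $\sqrt n$
letters. Then
\[
A(\cQ,d)\ge\frac{|\cQ|}{3\cdot4^d\,M}.
\]
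\item
Suppose that at most $\nu$ coordinates are non-binary. Then, for some
$c>0$ depending only on $d$ and $\nu$,
\[
A(\cQ,d)\ge\frac{c\,|\cQ|}{M(\log n)^{\lfloor(d-1)/2\rfloor}}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\begin{enumerate}
\item
Let $j,t$ attain the maximum in $M$, and delete the last $j$ coordinates.
The code keeps its size and has distance $2t+1$. Its length is at least
$n/2$. For $t\ge1$, a ball of radius $t$ therefore has at least
$\binom{n-j}{t}\ge(n/2t)^t\ge n^t/d^{d/2}$ points, and for $t=0$ the final
bound is trivial. The balls around codewords are disjoint, which proves
the claim.

\item
Let $\lambda=\max\{q_{n-d+2},\sqrt n\}$, and let $s$ be the power of two
in $[2\lambda,4\lambda)$. Form $\cQ'$ by replacing each $q_i$ with
$\min\{q_i,s\}$; only the last $d-1$ coordinates can change.
Lemma~\ref{lem:rational} applies to $\cQ'$, so by Lemma~\ref{lem:shrink}
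\[
A(\cQ,d)\ge\frac{|\cQ'|}{12s^{d-1}}
=\frac{|\cQ|}{12\prod_{i=n-d+2}^n\max\{q_i,s\}}.
\]
Each factor in this product is at most $4\max\{q_i,\sqrt n\}$. If exactly
$2t$ of these $q_i$ are below $\sqrt n$, then
$\prod_{i=n-d+2}^n\max\{q_i,\sqrt n\}$ is the term of $M$ with
$j=d-1-2t$, and so is at most $M$.

\item
See Appendix~\ref{app:primes}.
\end{enumerate}
\end{IEEEproof}

\begin{corollary}
Fix $d\ge3$, and suppose that at most $\sqrt n$ coordinates are non-binary
and that $q_{n-d+2}\ge\sqrt n\ge d$. Then the Singleton bound is tight up
to a factor depending only on $d$.
\end{corollary}
\begin{IEEEproof}
The $d-1$ largest alphabets all have at least $\sqrt n$ letters. Hence
part~2 of Theorem~\ref{thm:size} applies, and $M=\prod_{i=n-d+2}^nq_i$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Table~\ref{tab:bytes} compares our bounds with RS codes whose information
symbols are split into bits, when the checks are bytes. For instance,
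eight check bytes protect $32640$ bits against any four errors, each error
being a flipped bit or a corrupted check byte. The split RS code protects
$1992$ bits.

\begin{table}[t]
\centering
\caption{Information bits of MDS codes with $Q=256$. For $d\ge258$ the RS
column uses the repetition code.}
\label{tab:bytes}
\begin{tabular}{rrrr}
\hline
$d$ & Split RS & Theorem~\ref{thm:main}, lower
& Theorem~\ref{thm:main}, upper\\
\hline
9   & 1992 & 32640 & 65025\\
33  & 1800 & 32640 & 65025\\
129 & 1032 & 32640 & 65025\\
257 & 8    & 32640 & 65025\\
258 & 8    & 32640 & 32640\\
385 & 8    & 64    & 757\\
\hline
\end{tabular}
\end{table}

We have not determined the constant in front of $Q^2$ for
$4\le d\le Q+1$, nor whether the logarithmic factors in
Theorems~\ref{thm:unequal} and~\ref{thm:size} can be removed. Our MDS
codes have binary information coordinates, and we leave open whether
quadratic length is possible at every fixed distance with ternary ones.

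\appendices

\section{Codes from rational functions}\label{app:rational}

We prove Lemma~\ref{lem:rational}. Let $k\le s^2/4\le\binom s2$ be the
number of binary coordinates, and take $\alpha_i$, $F_x$ and $\Omega_a$ as
in Construction~\ref{con:norm} and Theorem~\ref{thm:norm}. Choose
$R\subseteq\F_s$ of size $s-1$ or $s$ so that $|R|-(d-1)=2e$ is even. Then
$e\ge0$. By Lemma~\ref{lem:shrink}, it suffices to find a code of distance
$d$ and density at least $1/(12s^{d-1})$ in
$\{0,1\}^k\times\prod_{a\in R}\Omega_a$.

Let $\mathcal V$ be the set of monic $V\in\F_{s^2}[z]$ of degree $e$ that
are coprime to $\bar V$ and vanish at none of the $2k$ points
$\alpha_i,\bar\alpha_i$. We claim that
\begin{equation}\label{eq:count}
|\mathcal V|\ge s^{2e}/4.
\end{equation}
This is clear for $e=0$. For $e\ge1$, fix $\xi\in\F_{s^2}\setminus\F_s$
and write $V=V_0+\xi V_1$ with $V_0,V_1\in\F_s[z]$. The map
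$V\mapsto(V_0,V_0+V_1)$ is a bijection onto the pairs of monic polynomials
of degree $e$ over $\F_s$, and $\gcd(V,\bar V)=\gcd(V_0,V_0+V_1)$.

Let $c_e$ count the coprime pairs. Sorting all pairs by their greatest
common divisor gives $s^{2e}=\sum_{j=0}^es^jc_{e-j}$, and hence
$c_e=s^{2e}-s^{2e-1}$. Moreover, a fraction $s^{-2}$ of all $V$ vanish at
any given point of $\F_{s^2}$. Thus
$|\mathcal V|\ge s^{2e}(1-1/s-2k/s^2)$, which proves~\eqref{eq:count}.

For $x\in\{0,1\}^k$ and $V\in\mathcal V$, let
\[
\Phi_{x,V}=F_xV/\bar V.
\]
This fraction is in lowest terms and has a monic denominator, so it
determines $V$ and $x$. A root of $V$ in $\F_s$ would also be a root of
$\bar V$, so $V$ has none. For $a\in\F_s$, the value
$V(a)/\bar V(a)=V(a)^{1-s}$ has norm one, and therefore
$\Phi_{x,V}(a)\in\Omega_a$. Our code consists of the words
$(x,(\Phi_{x,V}(a))_{a\in R})$.

Take $(x,V)\ne(y,W)$ with $\dH(x,y)=w\ge0$, and take $U$ as
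in~\eqref{eq:factor}, with $U=1$ if $w=0$. If
$\Phi_{x,V}(a)=\Phi_{y,W}(a)$, then $a$ is a root of
\[
UV\bar W-\bar UW\bar V.
\]
This is a difference of two distinct monic polynomials of degree $w+2e$,
so it has at most $w+2e-1$ roots. The two words are therefore at distance
at least $w+|R|-(w+2e-1)=d$. Finally, by~\eqref{eq:count} and
$(1+1/s)^s<3$, the density of the code is
\[
\frac{|\mathcal V|}{(s+1)^{|R|}}\ge\frac{s^{2e}}{12s^{|R|}}
=\frac1{12s^{d-1}}.
\]
\hfill$\blacksquare$

\section{Codes from rational numbers}\label{app:primes}

We prove part~3 of Theorem~\ref{thm:size}. Implied constants depend only
on $d$ and $\nu$. Let $k$ be the number of binary coordinates, and let
$Q_1,\dots,Q_m$, with $m\le\nu$, be the sizes of the other alphabets.

By Bertrand's postulate there are distinct primes
$\ell_j\in(Q_j,2^\nu Q_j]$. By Lemma~\ref{lem:shrink}, it suffices to
bound from below the density of a code in
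$\{0,1\}^k\times\prod_j\Z/\ell_j\Z$. Let $p_1,\dots,p_k$ be the first $k$
primes above $2n$ that are not among the $\ell_j$. None exceeds the $3n$-th
prime, which we denote by $B=O(n\log n)$. Put $L=\prod_j\ell_j$ and
\[
M'=\max_{2t+|S|\le d-1}B^t\prod_{j\in S}\ell_j,
\]
where $t\ge0$ and $S\subseteq\{1,\dots,m\}$. Then
$M'=O(M(\log n)^{\lfloor(d-1)/2\rfloor})$.

Let $\mathcal P$ be the set of all the $p_i$ and $\ell_j$. Let
$\mathcal U$ be the set of coprime pairs $(u,v)\in\{1,\dots,H\}^2$ such
that no prime of $\mathcal P$ divides $uv$. As $H\to\infty$, with
everything else fixed, the usual sieve for coprime pairs gives
\[
\frac{|\mathcal U|}{H^2}\to
\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)^2
\prod_{p\notin\mathcal P}\Big(1-\frac1{p^2}\Big)
\ge\frac{4^{-\nu}}{4}\cdot\frac6{\pi^2}.
\]
Here we used $\prod_i(1-1/p_i)\ge1-k/(2n)\ge1/2$. Take $H$ so large that
$|\mathcal U|\ge4^{-\nu-2}H^2$, and that $M'H^2/L$ exceeds $H$ and every
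prime of $\mathcal P$. Choose a prime $\ell_0$ with
\[
M'H^2/L<\ell_0\le2M'H^2/L.
\]

To each triple $(x,u,v)\in\{0,1\}^k\times\mathcal U$ we attach the number
\[
\rho=\frac uv\prod_{i=1}^kp_i^{x_i}.
\]
It determines the triple, and it is a unit modulo each of
$\ell_0,\dots,\ell_m$. Partition the triples according to
$\wt(x)\bmod d$ and $\rho\bmod\ell_0$, and keep a largest class. Map each
triple in this class to the word
\[
(x,\ \rho\bmod\ell_1,\ \dots,\ \rho\bmod\ell_m).
\]

Suppose that the words of $(x,u,v)$ and $(x',u',v')$ differ in $w$ binary
coordinates and in a set $S$ of the others, with $w+|S|\le d-1$. Since
$w<d$, the weights of $x$ and $x'$ are equal, and so $w=2t$ is even. Then
$\rho/\rho'=X/Y$, where
\[
X=uv'\prod_{i:\,x_i>x_i'}p_i,\qquad Y=u'v\prod_{i:\,x_i<x_i'}p_i
\]
are positive integers not exceeding $B^tH^2$. They are congruent modulo
\[
\ell_0\prod_{\substack{1\le j\le m\\ j\notin S}}\ell_j
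>\frac{M'H^2}{\prod_{j\in S}\ell_j}\ge B^tH^2.
\]
Hence $X=Y$, and the two triples coincide. The class therefore gives a
code of distance $d$, whose density is at least
\[
\frac{|\mathcal U|}{d\,\ell_0L}\ge\frac{4^{-\nu-2}}{2d\,M'}.
\]
The bound on $M'$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Sid05}
V.~Sidorenko, G.~Schmidt, E.~Gabidulin, M.~Bossert, and V.~Afanassiev,
``On polyalphabetic block codes,'' in \emph{Proc. IEEE Inf. Theory
Workshop}, 2005.

\bibitem{Etz22}
T.~Etzion, \emph{Perfect Codes and Related Structures}. World Scientific,
2022.

\bibitem{Sch16}
A.~Schaefer, ``Endomorphisms of cuboidal Hamming graphs, Latin
hypercuboids of class $r$, and mixed MDS codes,'' arXiv:1602.05515, 2016.

\bibitem{Yeh22}
Y.~Yehezkeally, H.~Al~Kim, S.~Puchinger, and A.~Wachter-Zeh, ``Bounds on
mixed codes with finite alphabets,'' arXiv:2212.09314, 2022.

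\bibitem{Mar24}
U.~Mart\'inez-Pe\~nas, ``New constructions of MSRD codes,''
arXiv:2402.03084, 2024.

\bibitem{HerSch71}
M.~Herzog and J.~Sch\"onheim, ``Linear and nonlinear
single-error-correcting perfect mixed codes,'' \emph{Inf. Control},
vol.~18, 1971.

\bibitem{FenXuHic06}
K.~Feng, L.~Xu, and F.~J. Hickernell, ``Linear error-block codes,''
\emph{Finite Fields Appl.}, vol.~12, 2006.

\bibitem{LinOzb07}
S.~Ling and F.~\"Ozbudak, ``Constructions and bounds on linear error-block
codes,'' \emph{Des. Codes Cryptogr.}, vol.~45, 2007.

\bibitem{GraSlo80}
R.~L. Graham and N.~J.~A. Sloane, ``Lower bounds for constant weight
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.

\bibitem{MinTraZip03}
Y.~Minsky, A.~Trachtenberg, and R.~Zippel, ``Set reconciliation with
nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory},
vol.~49, 2003.

\bibitem{Bri15}
E.~Brier, J.-S. Coron, R.~G\'eraud, D.~Maimu\c{t}, and D.~Naccache, ``A
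number-theoretic error-correcting code,'' in \emph{Proc. SECITC}, 2015.

\bibitem{BezShe97}
S.~V. Bezzateev and N.~A. Shekhunova, ``One generalization of Goppa
codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1997, p.~299.

\bibitem{Liu21}
H.~Liu, S.~Pircher, A.~Zeh, and A.~Wachter-Zeh, ``Decoding of
(interleaved) generalized Goppa codes,'' arXiv:2102.02831, 2021.

\bibitem{Elk01}
N.~D. Elkies, ``Excellent nonlinear codes from modular curves,'' in
\emph{Proc. 33rd ACM Symp. Theory Comput.}, 2001.

\end{thebibliography}

\end{document}
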